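# A Short Proof of the Tensor Restricted Isometry Property for Sub-Gaussian Measurement Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang, Hou, Wang and Huang showed that $O(\delta^{-2}r(n_1+n_2+1)n_3)$ sub-Gaussian measurements give, with high probability, the tensor Restricted Isometry Property (t-RIP) with constant $\delta$ on $n_1\times n_2\times n_3$ tensors of tubal rank at most $r$. Their argument combines a covering bound with a theorem on suprema of chaos processes. We prove the same result without nets, chaining or a union bound. The restricted isometry constant is at most the maximum of one four-linear form over a convex body of dimension $2r(n_1+n_2)n_3$. Jensen's inequality replaces this maximum by an average, after which only a scalar moment estimate is needed. Beyond the basic algebra of the t-product and t-SVD, the proof is self-contained, and it gives an explicit constant.

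## 1 Introduction

Low-Rank Tensor Recovery (LRTR) carries compressed sensing and low-rank matrix recovery over to multiway data such as color images and video. One observes $\boldsymbol y=\mathfrak M(\mathcal X)+\boldsymbol w$, where $\mathfrak M:\mathbb R^{n_1\times n_2\times n_3}\to\mathbb R^m$ is linear and $\boldsymbol w$ is noise. The task is to estimate $\mathcal X$ although $m$ is far below $n_1n_2n_3$. When $\mathcal X$ has small tubal rank [2,3], a standard estimator is least squares penalized by the tensor nuclear norm.

To analyze that estimator, the authors of [4] introduced the t-RIP. Its constant is

$$
\delta_r=\sup\Big\{\big|\,\|\mathfrak M(\mathcal X)\|_2^2-1\big| \;:\; \operatorname{rank}_t(\mathcal X)\le r,\ \|\mathcal X\|_F=1\Big\}. \tag{1}
$$

They obtained robust recovery when $\delta_{tr}<\sqrt{(t-1)/(n_3^2+t-1)}$ for some $t>1$. The main theorem of Zhang et al. [1] supplies such maps: a sub-Gaussian ensemble has $\delta_r\le\delta$ with probability at least $1-\varepsilon$ once

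$$
m\ge C\delta^{-2}\max\{r(n_1+n_2+1)n_3,\ \log(\varepsilon^{-1})\}, \tag{2}
$$

where $C$ depends only on the sub-Gaussian parameter.

The closest earlier proofs all begin by discretizing the low-rank set. In 2011, Candès and Plan [5], building on [6], treated the matrix case $n_3=1$. They cover the three factors of the SVD, check that the products form a net, and take a union bound. To pass from the net to the whole set, they split an error of rank $2r$ into two pieces of rank $r$ and solve an inequality for the supremum. In 2016, Rauhut et al. [7] handled other tensor formats by combining such coverings with Dudley's integral and a chaos bound originating in [8]. In 2019, Zhang et al. [1] took this route to (2). In 2020, Xu [9] gave another proof, using a covering in the Fourier domain and an embedding theorem of Dirksen [10] that rests on generic chaining. Chaining can be avoided by adapting [5] to tensors, but the net and the passage from it to the whole set then remain.

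This paper removes both of those steps. We write each normalized tensor of tubal rank at most $r$ as $\mathcal A*\mathcal B$, with $\mathcal A$ in an operator-norm ball and $\mathcal B$ in a Frobenius ball. Then $\delta_r$ is at most the maximum of a four-linear form over a product of balls. The mean of a multilinear form at independent random arguments is exactly its value at their means. The maximum can therefore be compared with an average, and no approximation error has to be estimated.

The averaging device is known. It is an elementary case of the PAC-Bayesian method of Catoni and coauthors (see [11]). The closest use is by Zhivotovskiy [12, Proposition 2], who averaged a bilinear form over two Euclidean balls to bound a sample covariance matrix. Aden-Ali [13] applied the PAC-Bayesian method to injective norms of random tensors. Related comparisons of maxima with moments are due to Barvinok [14] and, in 2026, Dartois and McKenna [15]. Our contribution is the reduction that makes the device apply to the nonconvex set in (1), which we have not seen used for the t-RIP or for the matrix RIP.

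Section 2 recalls the tensor algebra. Section 3 proves two short probabilistic lemmas, and Section 4 proves the theorem. Section 5 concludes. Numerical experiments on the bound (2) can be found in [1], and we add none.

## 2 Notations and preliminaries

Table 1 collects the notation. All spaces are real.

**Table 1.** Notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathcal X$ | a third-order tensor | $\langle\mathcal X,\mathcal Y\rangle$ | $\sum_{ijk}\mathcal X_{ijk}\mathcal Y_{ijk}$ |
| $X^{(k)}$ | its $k$-th frontal slice | $\lVert\mathcal X\rVert_F$ | $\langle\mathcal X,\mathcal X\rangle^{1/2}$ |
| $\mathcal X(i,j,:)$ | a tube | $\lVert\cdot\rVert_{2\to2}$ | matrix operator norm |
| $\mathcal X(J,:,:)$ | horizontal slices indexed by $J$ | $\mathcal X(:,J,:)$ | lateral slices indexed by $J$ |

The matrix $\operatorname{unfold}(\mathcal X)$ stacks the frontal slices vertically. The block circulant matrix $\operatorname{bcirc}(\mathcal X)$ has $X^{(k-l+1)}$ as its $(k,l)$ block, with superscripts read modulo $n_3$. The t-product [2] is defined by

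$$
\operatorname{unfold}(\mathcal A*\mathcal B)=\operatorname{bcirc}(\mathcal A)\operatorname{unfold}(\mathcal B). \tag{3}
$$

Equivalently, $\mathcal A$ and $\mathcal B$ are multiplied as matrices whose entries are tubes, and tubes are multiplied by circular convolution. The transpose is determined by $\operatorname{bcirc}(\mathcal X^T)=\operatorname{bcirc}(\mathcal X)^T$. A tensor $\mathcal U$ is orthogonal exactly when $\operatorname{bcirc}(\mathcal U)$ is an orthogonal matrix. A tensor is F-diagonal when its off-diagonal tubes vanish.

**Definition 1 (t-SVD [2]).** Every $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ has a factorization $\mathcal X=\mathcal U*\mathcal S*\mathcal V^T$ with $\mathcal U,\mathcal V$ orthogonal and $\mathcal S\in\mathbb R^{n_1\times n_2\times n_3}$ F-diagonal, called its t-SVD.

**Definition 2 (Tubal rank [3]).** The tubal rank $\operatorname{rank}_t(\mathcal X)$ counts the indices $i$ with $\mathcal S(i,i,:)\ne0$ in the t-SVD.

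We assume $1\le r\le\min(n_1,n_2)$, since increasing $r$ further does not change (1).

## 3 Probabilistic tools

**Definition 3 (Sub-Gaussian ensemble).** We write $\xi\sim\operatorname{Sub}(\alpha^2)$ if $\mathbb Ee^{\theta\xi}\le e^{\alpha^2\theta^2/2}$ for every real $\theta$. A sub-Gaussian measurement ensemble with parameter $\alpha$ is a map

$$
\mathfrak M(\mathcal X)=\frac1{\sqrt m}\big(\langle\mathcal G_1,\mathcal X\rangle,\dots,\langle\mathcal G_m,\mathcal X\rangle\big),
$$

where the entries of $\mathcal G_1,\dots,\mathcal G_m$ are independent $\operatorname{Sub}(\alpha^2)$ variables with mean $0$ and variance $1$.

**Remark 1.** This is the model of [1], except that the entries need not be identically distributed. Comparing second-order terms at $\theta=0$ shows that $\alpha\ge1$. Standard Gaussian and symmetric Bernoulli entries have $\alpha=1$.

The first tool bounds every value of a multilinear form by a single average.

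**Lemma 1 (Averaging; cf. [12, Section 2.1]).** *Let $\mathbb K=\mathbb K_1\times\dots\times\mathbb K_p$ be a product of closed unit balls of normed spaces of total dimension $D$. Let $f$ be a $p$-linear form on these spaces, and let $z$ be uniform on $\mathbb K$. Then for all $x\in\mathbb K$ and $0<\eta<1$,*

$$
\exp\big((1-\eta)^pf(x)\big)\le\eta^{-D}\,\mathbb E_z e^{f(z)}.
$$

*Proof.* Put $w=(1-\eta)x+\eta z$. Its $p$ components are independent, and their means are $(1-\eta)x_j$ because the balls are symmetric. Hence $\mathbb Ef(w)=(1-\eta)^pf(x)$. Moreover, $w$ is uniform on $(1-\eta)x+\eta\mathbb K$. This set lies in $\mathbb K$ by convexity and has volume $\eta^D\operatorname{Vol}(\mathbb K)$. Jensen's inequality now gives

$$
e^{\mathbb Ef(w)}\le\mathbb Ee^{f(w)}\le\eta^{-D}\,\mathbb Ee^{f(z)}.\qquad\square
$$

The second tool concerns the bilinear form

$$
Q(\mathcal X,\mathcal Y)=\langle\mathfrak M(\mathcal X),\mathfrak M(\mathcal Y)\rangle-\langle\mathcal X,\mathcal Y\rangle
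$$

at one fixed pair of tensors. It is the textbook estimate behind Bernstein's inequality (see [16, Chapter 2]), and we include a standard proof.

**Lemma 2 (One pair of tensors).** *If $\|\mathcal X\|_F\le1$, $\|\mathcal Y\|_F\le1$ and $0\le s\le1$, then*

$$
\mathbb E\exp\Big(\frac{sm}{4\alpha^2}\,Q(\mathcal X,\mathcal Y)\Big)\le e^{ms^2/2}.
$$

*Proof.* By independence of the entries, $u_i=\langle\mathcal G_i,\mathcal X\rangle/\alpha$ and $v_i=\langle\mathcal G_i,\mathcal Y\rangle/\alpha$ are $\operatorname{Sub}(1)$. For an independent standard Gaussian variable $g$,

$$
\mathbb Ee^{u_i^2/4}=\mathbb Ee^{gu_i/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2,
$$

and likewise for $v_i$. Put $W_i=u_iv_i/4$. Since $|W_i|\le\frac12(u_i^2/4+v_i^2/4)$, convexity gives $\mathbb Ee^{|W_i|}\le\sqrt2<3/2$. The exponential series then yields

$$
\mathbb Ee^{sW_i}\le1+s\,\mathbb EW_i+s^2\,\mathbb E\big(e^{|W_i|}-1\big)\le\exp\big(s\,\mathbb EW_i+s^2/2\big).
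$$

Finally, $\mathbb EW_i=\langle\mathcal X,\mathcal Y\rangle/(4\alpha^2)$, so $\frac m{4\alpha^2}Q(\mathcal X,\mathcal Y)=\sum_{i=1}^m(W_i-\mathbb EW_i)$. The summands are independent, and the claim follows. $\square$

## 4 Main results

We first describe low-tubal-rank tensors by means of the two unit balls

$$
\mathbb A=\{\mathcal A\in\mathbb R^{n_1\times r\times n_3}:\|\operatorname{bcirc}(\mathcal A)\|_{2\to2}\le1\},\qquad
\mathbb B=\{\mathcal B\in\mathbb R^{r\times n_2\times n_3}:\|\mathcal B\|_F\le1\}.
$$

The first is the unit ball of a norm because $\operatorname{bcirc}$ is linear and injective. Their dimensions add up to

$$
d=r(n_1+n_2)n_3.
$$

**Lemma 3 (Two factors).**

*(i) If $\mathcal A\in\mathbb A$ and $\mathcal B\in\mathbb B$, then $\|\mathcal A*\mathcal B\|_F\le1$.*

*(ii) If $\operatorname{rank}_t(\mathcal X)\le r$ and $\|\mathcal X\|_F\le1$, then $\mathcal X=\mathcal A*\mathcal B$ for some $\mathcal A\in\mathbb A$ and $\mathcal B\in\mathbb B$.*

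**Remark 2.** Two-factor representations are familiar from tensor completion algorithms [17]. What matters here is that orthogonality of the first factor can be relaxed to a convex constraint while (i) still holds.

*Proof.* Part (i) is immediate from (3).

For (ii), write the t-SVD as $\mathcal X=\mathcal U*\mathcal Y$ with $\mathcal Y=\mathcal S*\mathcal V^T$. Choose a set $J$ of $r$ indices containing every $i$ with $\mathcal S(i,i,:)\ne0$. The horizontal slices of $\mathcal Y$ outside $J$ vanish, so

$$
\mathcal X=\mathcal U(:,J,:)*\mathcal Y(J,:,:).
$$

The first factor lies in $\mathbb A$, because its block circulant matrix is a submatrix of the orthogonal matrix $\operatorname{bcirc}(\mathcal U)$. The second lies in $\mathbb B$, because $\|\mathcal Y\|_F=\|\mathcal X\|_F$ by (3). $\square$

The theorem of [1] now follows, with an explicit constant.

**Theorem 1.** *Let $\mathfrak M:\mathbb R^{n_1\times n_2\times n_3}\to\mathbb R^m$ be a sub-Gaussian measurement ensemble with parameter $\alpha$, and let $\delta,\varepsilon\in(0,1)$. Then*

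$$
\mathbb P(\delta_r>\delta)\le\exp\Big(4r(n_1+n_2)n_3-\frac{m\delta^2}{128\alpha^4}\Big). \tag{4}
$$

*In particular, $\delta_r\le\delta$ with probability at least $1-\varepsilon$ whenever*

$$
m\ge640\,\alpha^4\,\delta^{-2}\max\{r(n_1+n_2)n_3,\ \log(\varepsilon^{-1})\}, \tag{5}
$$

*and hence whenever (2) holds with $C=640\alpha^4$.*

Taking $\alpha=1$ covers the two most common ensembles.

**Corollary 1.** *For standard Gaussian or symmetric Bernoulli entries, (2) with $C=640$ implies $\mathbb P(\delta_r\le\delta)\ge1-\varepsilon$.*

**Remark 3.** The proof uses only that the $\mathcal G_i$ are independent and that $\langle\mathcal G_i,\mathcal X\rangle$ is $\operatorname{Sub}(\alpha^2)$ with variance $1$ whenever $\|\mathcal X\|_F=1$. For $n_3=1$, it proves the matrix RIP of [5] for these ensembles.

**Remark 4.** The covering step that we avoid needs some care for tensors. The arXiv version of [1] uses the inequality

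$$
\|(\mathcal U-\tilde{\mathcal U})*\mathcal S\|_F\le\max_j\|(\mathcal U-\tilde{\mathcal U})(:,j,:)\|_F\,\|\mathcal S\|_F
$$

for orthogonal $\mathcal U,\tilde{\mathcal U}$ and F-diagonal $\mathcal S$, and this can fail when $n_3>1$. In size $1\times1\times n_3$, let $\mathcal E$ be the all-ones tube, and take $\mathcal U=(1,0,\dots,0)$, $\tilde{\mathcal U}=\mathcal U-2\mathcal E/n_3$ and $\mathcal S=\mathcal E/\sqrt{n_3}$. The left side is $2$ and the right side is $2/\sqrt{n_3}$. Measuring the columns in the Fourier domain, as in [9], repairs that step. The proof below needs no perturbation estimate.

*Proof of Theorem 1.* The set $\mathbb K=\mathbb A\times\mathbb B\times\mathbb A\times\mathbb B$ has dimension $2d$. Consider on it the four-linear form

$$
T(\mathcal A,\mathcal B,\mathcal A',\mathcal B')=Q(\mathcal A*\mathcal B,\ \mathcal A'*\mathcal B').
$$

By Lemma 3(ii), each $\mathcal X$ in (1) equals $\mathcal A*\mathcal B$ with $\mathcal A\in\mathbb A$ and $\mathcal B\in\mathbb B$. Then $\pm(\|\mathfrak M(\mathcal X)\|_2^2-1)=T(\mathcal A,\mathcal B,\mathcal A,\pm\mathcal B)$, and therefore

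$$
\delta_r\le\max_{\mathbb K}T.
$$

Put $s=\delta/(8\alpha^2)\le1$ and $\lambda=sm/(4\alpha^2)$. Let $z$ be uniform on $\mathbb K$ and independent of $\mathfrak M$. For each realization of $\mathfrak M$, apply Lemma 1 to $f=\lambda T$ at a maximizer of $T$, with $\eta=1/7$. Since $(6/7)^4>1/2$ and $7^2<e^4$, we obtain

$$
e^{\lambda\delta_r/2}\le e^{4d}\,\mathbb E_ze^{\lambda T(z)}.
$$

For each fixed $z$, Lemma 3(i) and Lemma 2 give $\mathbb E_{\mathfrak M}e^{\lambda T(z)}\le e^{ms^2/2}$. Exchanging the two expectations yields

$$
\mathbb Ee^{\lambda\delta_r/2}\le e^{4d+ms^2/2}.
$$

As $\lambda\delta/2=ms^2$, Markov's inequality gives $\mathbb P(\delta_r>\delta)\le e^{4d-ms^2/2}$, which is (4). Under (5) we have $ms^2/2\ge4d+\log(\varepsilon^{-1})$, so this probability is at most $\varepsilon$. $\square$

## 5 Conclusion and future work

We have derived the t-RIP for sub-Gaussian ensembles from a two-factor form of the t-SVD, Jensen's inequality and a scalar moment bound. The dependence on $r$, $n_1$, $n_2$, $n_3$, $\delta$ and $\varepsilon$ is that of [1], and the constant is explicit, though not optimized.

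The tensor structure entered only through Lemma 3 and the bilinearity of the t-product. The same proof therefore applies to any set of unit vectors contained in the image of two unit balls under a bilinear map of norm at most one. It remains to be seen whether averaging also simplifies the analysis of structured ensembles, such as randomized partial Fourier maps, to which Lemma 2 does not apply.
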